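\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Inf}{\mathrm{Inf}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{A Note on the Limits of Ordinal Rounding for Nash Social Welfare with Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Li obtained an $(e^{1/e}+\epsilon)$-approximation for weighted Nash Social Welfare with additive valuations by rounding a configuration LP. Their rounding is \emph{ordinal}: apart from the LP solution, it uses only each agent's ranking of the items. We ask how far it can be improved for $n$ agents of equal weight, where the integrality gap is known to be below $e^{1/e}\approx1.445$. As $n$ grows, no ordinal rounding of arbitrary feasible solutions beats $e^{1/e}$. No ordinal rounding of optimum solutions beats $\sqrt2\approx1.414$, even if it is also given an optimum dual solution and may read the valuations of $o(n)$ agents.

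The proofs use instances in which each agent's ranking is known, its valuation is known only with probability $1-\delta$, and the objective is the expected logarithm of the Nash social welfare. For every $\delta>0$, the integrality gap over such instances is exactly $e^{1/e}$ even with equal weights. Under the Unique Games Conjecture, they are also NP-hard to approximate within $2^{1/4}-\epsilon\approx1.189-\epsilon$. These last two results need $\delta>0$; they do not improve the known bounds for fully specified valuations.
\end{abstract}

\section{Introduction}

An instance of the weighted Nash Social Welfare problem consists of a set $\calA$ of $n$ agents with positive weights $w_i$ summing to $1$, a set $\calG$ of indivisible items, and a nonnegative additive valuation $v_i$ for each agent $i$. We look for disjoint bundles $(S_i)_{i\in\calA}$ that maximize $\prod_i v_i(S_i)^{w_i}$, and we write $\opt$ for the maximum. The instance is unweighted if every $w_i$ equals $1/n$.

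For unweighted instances, Barman, Krishnamurthy and Vaish \cite{BKV18} gave an $(e^{1/e}+\epsilon)$-approximation. Feng and Li \cite{FL25} achieved the same ratio for arbitrary weights. With $\phi_i(S)=\ln v_i(S)$, they solve
\begin{equation}
\max\sum_{i,S}w_i\,y_{i,S}\,\phi_i(S)\quad\text{s.t.}\quad
\sum_{i,\,S\ni j}y_{i,S}\le1\ \ \forall j\in\calG,\qquad
\sum_Sy_{i,S}=1\ \ \forall i\in\calA,\qquad y\ge0,
\tag{Conf-LP}\label{CLP}
\end{equation}
and apply the rounding of Shmoys and Tardos \cite{ST93}. Variables with $\phi_i(S)=-\infty$ are omitted. If $\lp$ is the value of \eqref{CLP}, then the integrality gap of the instance is $e^{\lp}/\opt$. The same rounding was later used with a compact convex program by Feng, Hu and Li \cite{FHL26}, and for lexicographic valuations by Aggarwal, Vaish and Yadav \cite{AVY26}.

On the negative side, Bei, Feng, Hu, Li and Zhang \cite{BFH26} showed that the gap of \eqref{CLP} is $e^{1/e}$ when the weights may be very unequal. For unweighted instances their lower bound is $2^{1/4}$. The problem is NP-hard to approximate within any factor below $\sqrt{8/7}\approx1.069$ \cite{GHM23}. Viswanathan \cite{Vis26b} raised this to $(81/65)^{1/3}\approx1.076$ under the Unique Games Conjecture (UGC), a proof of which has since been announced \cite{OAI26}.

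Equal weights do help. Viswanathan \cite{Vis26a} recently rounded \eqref{CLP} with ratio $e^{1/e}-c$ on unweighted instances, for a small constant $c>0$. His algorithm examines the values in order to tell large items from small ones. The rounding of \cite{FL25} does not: it needs only the LP solution and each agent's \emph{ranking}, that is, the weak order on $\calG$ induced by $v_i$. The unweighted gap could be as small as $1.189$, so the known gap instances leave open whether a better rounding of this simple kind could go far below $1.445$.

\subsection{Our Results and Techniques}

We show that it cannot. We start from a class of instances to which every ordinal guarantee extends.

\begin{definition}
In an \emph{uncertain instance}, each agent $i$ has a finite distribution $\calD_i$ over additive valuations, all of which induce the same ranking. We put $\phi_i(S)=\E_{v\sim\calD_i}\ln v(S)$, use this $\phi_i$ in \eqref{CLP}, and let the value of an allocation be $\exp(\sum_iw_i\phi_i(S_i))$. The instance is \emph{$\delta$-uncertain} if each $\calD_i$ is supported on at most two valuations, one of which has probability at least $1-\delta$.
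\end{definition}

One may think of allocating before the intensities of the preferences are revealed. Equivalently, each bundle is shared by a household whose members agree on the ranking, and we maximize the weighted Nash social welfare of all members. We call the usual instances, with $\delta=0$, \emph{ordinary}.

\begin{theorem}\label{thm:gap}
Let $\delta>0$, and let $w$ be a weight vector with $\max_iw_i\le1/4$ and smallest entry $w_{\min}$. The supremum of the integrality gap of \eqref{CLP} over $\delta$-uncertain instances with weights $w$ lies between $e^{(1-w_{\min})/e}$ and $e^{1/e}$. In particular, the supremum over all unweighted $\delta$-uncertain instances is exactly $e^{1/e}$.
\end{theorem}

So the improvement of \cite{Vis26a} over the LP value disappears under any positive amount of uncertainty.

An \emph{ordinal rounding} is a procedure, possibly randomized and of unbounded running time, that maps the weights, the rankings and a feasible solution $y$ to an allocation. It has \emph{loss} at most $\lambda$ on weights $w$ if, for every ordinary instance with these weights and every rational feasible $y$, the expectation of $\sum_iw_i\ln v_i(S_i)$ is at least the LP value of $y$ minus $\lambda$. The rounding of \cite{FL25} has loss at most $1/e$.

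\begin{corollary}\label{cor:ordinal}
If $\max_iw_i\le1/4$, then every ordinal rounding has loss at least $(1-w_{\min})/e$ on weights $w$. For $n\ge4$ equal weights, the best loss is therefore between $(1-1/n)/e$ and $1/e$.
\end{corollary}

The corollary uses that $y$ may be any feasible solution. The next theorem covers roundings that rely on the optimality of $y$, and it compares them with $\opt$ rather than with the LP. An \emph{informed rounding} receives the rankings, an optimum solution $y$, an optimum dual solution, and the value $v_i(S)$ whenever $y_{i,S}>0$. It may also read the entire valuations of $q$ agents, chosen adaptively.

\begin{theorem}\label{thm:sqrt2}
Let $\epsilon>0$ and let $n$ be a multiple of $4$. For every randomized informed rounding there are an ordinary unweighted instance with $n$ agents, on which \eqref{CLP} has a unique optimum solution, and an optimum dual solution, such that with probability $1-O_\epsilon(1/n)$ the returned allocation has Nash social welfare at most
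\[
e^{\epsilon}\cdot\big(\sqrt2\big)^{-(1-4q/n)}\cdot\opt .
\]
\end{theorem}

Thus a rounding that reads $o(n)$ valuations can improve on the ratio of \cite{FL25} by a factor of at most $e^{1/e}/\sqrt2<1.022$. We do not know the exact limit for optimum solutions.

Finally, uncertainty gives a lower bound against all efficient algorithms.

\begin{theorem}\label{thm:hard}
Assume the UGC. For all $\delta,\epsilon>0$, it is NP-hard to approximate unweighted $\delta$-uncertain instances within a factor of $2^{1/4}-\epsilon$.
\end{theorem}

We stress that we do not improve the integrality gap or the hardness of ordinary unweighted instances. For those instances, our results concern roundings with limited access to the values.

All three proofs use one device. Each agent has a large item, a \emph{fallback} item ranked just below it, and many small items. Under its typical valuation the fallback is worth almost nothing compared with the small items together. Under its rare valuation the small items are nearly worthless, so a good allocation must give the agent its large item or its fallback. By letting agents share these items, we force whole groups of agents to lack a large item at the same time. We then let the members of a group compete for the same small items. The gap instance of \cite{BFH26} relies on agents of negligible weight; here almost every agent suffers the loss itself.

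Several ingredients come from earlier work. The link between oblivious rounding and the integrality gap of averaged objectives is due to Feige, Feldman and Talgam-Cohen \cite{FFT16}. Chains of agents that displace one another are standard in max-min allocation \cite{CCK09}. Our four-agent block is a relative of the instance behind the $2^{1/4}$ gap in \cite{BFH26}. The hardness proof combines large items with long codes, as in \cite{Vis26b}, and uses the Max-Cut test of \cite{KKMO07}. Hard constraints between nearby points of a long code also appear in \cite{KR08,KMTV11}.

\section{Integrality Gap of $e^{1/e}$ Using a Ring of Agents}

We prove the upper bound of Theorem~\ref{thm:gap} in Section~\ref{sec:upper}. The lower bound instance and its LP solution are described in Sections~\ref{sec:instance} and~\ref{sec:solution}, and analyzed in Section~\ref{sec:analysis}.

\subsection{The Upper Bound}\label{sec:upper}

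We need the key lemma of Feng and Li. Their rounding is defined in terms of a sorted order of the items, so the lemma holds for every valuation consistent with that order.

\begin{lemma}[{\cite[Section 2.3]{FL25}}]\label{lem:FL}
Let $y$ be a rational feasible solution to \eqref{CLP}, and fix a linear order of $\calG$ for each agent. From $y$ and these orders alone one can construct a random allocation $(S_i)_{i\in\calA}$ such that, for every agent $i$ and every additive valuation $v$ that is non-increasing along the order of $i$,
\[
\E[\ln v(S_i)]\ge\sum_Sy_{i,S}\ln v(S)-\frac1e .
\]
\end{lemma}

Take an optimum vertex solution $y$, which is rational, and orders that refine the rankings. Averaging the inequality over $v\sim\calD_i$ and then over the agents with weights $w_i$, we get $\ln\opt\ge\lp-1/e$ for every uncertain instance.

\subsection{The Instance}\label{sec:instance}

Fix $\epsilon\in(0,1)$. By decreasing $\delta$ we may assume $\delta\le\epsilon$. Number the agents $0,1,\dots,n-1$ so that $w_0=w_{\min}$. Let $W=1-w_0$, and let $s_i=w_i/W$ for $i\ge1$. The numbers $s_i$ sum to $1$, and each is at most $1/3$. Choose $K\ge2+1/\epsilon$ and an integer $m\ge2n/\epsilon$.

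There are $n$ \emph{ring items} $c_0,\dots,c_{n-1}$ and $m$ \emph{small items}. Agent $i\ge1$ has the following two valuations, where $\eta\in(0,\epsilon]$ is chosen below. Throughout the paper, unlisted values are $0$.
\begin{center}
\begin{tabular}{l|cccc}
 & probability & $c_{i-1}$ & $c_i$ & each small item\\\hline
typical & $1-\delta$ & $K$ & $2/m$ & $1/m$\\
rare & $\delta$ & $K$ & $1$ & $\eta/m$
\end{tabular}
\end{center}
The two valuations induce the same ranking. Agent $0$ has a single valuation, with value $1$ for $c_{n-1}$ and value $\Lambda$ for $c_0$, where $\Lambda>1$ is defined by
\begin{equation}\label{eq:Lambda}
w_0\ln\Lambda=W\ln K-(1-\delta)\sum_{i\ge1}w_i\ln s_i .
\end{equation}
Finally, we take $\eta$ so small that
\begin{equation}\label{eq:eta}
w_0\,\delta\ln\eta+\ln(K+2)+\ln(\Lambda+1)\le0 .
\end{equation}

\subsection{The LP Solution}\label{sec:solution}

Fix a rational $p\in[1/3,1)$. We describe $y$ by giving a distribution over bundles for each agent.
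\begin{itemize}
\item Agent $0$ takes $\{c_0\}$ with probability $p$, and $\{c_{n-1}\}$ otherwise.
\item Agent $i\ge1$ takes $\{c_{i-1}\}$ with probability $1-p$. Otherwise it takes $c_i$ and a uniformly random set of $\lfloor ms_i/p\rfloor$ small items. Such a set exists because $s_i\le p$.
\end{itemize}
Each ring item is used to an extent of $p+(1-p)=1$, and each small item to an extent of at most $\sum_ip\cdot s_i/p=1$. So $y$ is feasible.

The second kind of bundle of agent $i\ge1$ has typical value at least $s_i/p$ and rare value at least $1$. By \eqref{eq:Lambda}, the value of $y$ is at least
\begin{equation}\label{eq:yvalue}
(1-p)W\ln K+p\Big(w_0\ln\Lambda+(1-\delta)\sum_{i\ge1}w_i\ln\frac{s_i}p\Big)
=W\ln K+(1-\delta)\,W\,p\ln\frac1p .
\end{equation}

\subsection{The Analysis}\label{sec:analysis}

\begin{lemma}\label{lem:ring}
Every allocation satisfies $\sum_iw_i\phi_i(S_i)\le W\ln K+\epsilon$.
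\end{lemma}

\begin{proof}
Suppose first that some agent gets neither of the two ring items it values. If this is agent $0$, the sum is $-\infty$. If it is an agent $i\ge1$, then $\phi_i(S_i)\le\delta\ln\eta$. No bundle is worth more than $\Lambda+1$ to agent $0$, or more than $K+2$ to any other agent. So the sum is at most $0$ by \eqref{eq:eta}.

Now suppose every agent gets one of its ring items. The $n$ agents and the $n$ ring items form a single cycle, which has exactly two perfect matchings.

In the first matching, each agent $i\ge1$ gets $c_{i-1}$ and agent $0$ gets $c_{n-1}$. The sum is then at most $W\ln(K+1)\le W\ln K+\epsilon$.

In the second matching, each agent $i\ge0$ gets $c_i$. For $i\ge1$, let $z_i$ be the typical value of $S_i$. Then $\sum_iz_i\le1+2n/m\le1+\epsilon$, and concavity of the logarithm gives
\[
\sum_{i\ge1}s_i\ln\frac{z_i}{s_i}\le\ln\sum_{i\ge1}z_i\le\epsilon .
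\]
The rare value of $S_i$ is at most $1+\eta\le1+\epsilon$. Hence the sum is at most
\[
w_0\ln\Lambda+(1-\delta)\sum_{i\ge1}w_i\ln s_i+\epsilon=W\ln K+\epsilon .\qedhere
\]
\end{proof}

By \eqref{eq:yvalue} and Lemma~\ref{lem:ring}, the value of $y$ exceeds $\ln\opt$ by at least $(1-\epsilon)Wp\ln(1/p)-\epsilon$. This tends to $(1-w_{\min})/e$ as $\epsilon\to0$ and $p\to1/e$, which completes the proof of Theorem~\ref{thm:gap}.

For Corollary~\ref{cor:ordinal}, consider an ordinal rounding with loss at most $\lambda$. Draw $v_i\sim\calD_i$ for every $i$, and run the rounding on the resulting ordinary instance with the solution $y$ above. Its input does not depend on the draw, so its output is independent of the draw. Averaging its guarantee over the draw gives
\[
\E\Big[\sum_iw_i\phi_i(S_i)\Big]\ge\sum_{i,S}w_i\,y_{i,S}\,\phi_i(S)-\lambda .
\]
Comparing with \eqref{eq:yvalue} and Lemma~\ref{lem:ring}, and taking the same limit, we obtain $\lambda\ge(1-w_{\min})/e$.

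\section{Rounding an Optimum Solution Loses $\sqrt2$: Proof of Theorem~\ref{thm:sqrt2}}\label{sec:sqrt2}

This section and the next use agents of the following form. Let $T\ge6$ be an even integer, and put $\delta=1/T$ and $V=T+2$. Let $K\ge TV$ and $\eta\in(0,1/2]$. A \emph{standard agent} has one or more \emph{large} items, one \emph{fallback} item, and a \emph{pool} of $T$ items, which it values as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & probability & each large item & fallback & each pool item\\\hline
typical & $1-\delta$ & $K$ & $2$ & $1$\\
rare & $\delta$ & $K$ & $V-\eta T$ & $\eta$
\end{tabular}
\end{center}
The two valuations induce the same ranking. Under both of them, the fallback with the whole pool is worth exactly $V$, and the fallback with half of the pool is worth at least $V/2$.

\begin{lemma}\label{lem:standard}
Let $i$ be a standard agent.
\begin{enumerate}
\item[(a)] If $S_i$ contains $s\ge1$ large items, then $\phi_i(S_i)\le\ln K+\delta+\ln s$. If it contains none, then $\phi_i(S_i)\le\ln V$.
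\item[(b)] If $S_i$ contains neither a large item nor the fallback, then $\phi_i(S_i)\le\ln V+\delta\ln\eta$.
\item[(c)] If $i$ and another standard agent $i'$ have the same pool and neither gets a large item, then $\phi_i(S_i)+\phi_{i'}(S_{i'})\le2\ln V-2\ln2+6\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the bundle is worth at most $sK+V$, which is at most $sK(1+\delta)$ when $s\ge1$. For (b), its typical value is at most $V$ and its rare value is at most $\eta V$.

For (c), the two typical values sum to at most $V+2$. So their logarithms sum to at most $2\ln V-2\ln2+4\delta$. Each rare value is at most $V$. The total is therefore at most $2\ln V+(1-\delta)(4\delta-2\ln2)\le2\ln V-2\ln2+6\delta$.
\end{proof}

Set $\eta=4^{-T}$ and $K=V^2/\eta$. A \emph{block} consists of four standard agents with the following items.
\begin{center}
\begin{tabular}{l|cccc}
agent & $1$ & $2$ & $3$ & $4$\\\hline
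large item & $g$ & $g$ & $g'$ & $g'$\\
fallback & $f'$ & $f$ & $f$ & $f'$\\
pool & $P$ & $P'$ & $P$ & $P'$
\end{tabular}
\end{center}
We take $N=n/4$ disjoint blocks with equal weights. A \emph{profile} selects one of the two valuations for each agent, and so defines an ordinary instance.

Let $y$ give each agent its large item with probability $1/2$, and its fallback with its whole pool with probability $1/2$. This uses every item to an extent of exactly $1$. We multiply the LP objective by $n$, so that in every profile each block contributes $Z:=2\ln K+2\ln V$.

\begin{lemma}\label{lem:dual}
In every profile, $y$ is the unique optimum solution to \eqref{CLP}. Moreover, a single dual solution is optimum in every profile.
\end{lemma}

\begin{proof}
The dual asks for $\alpha\ge0$ and $\beta$ that minimize $\sum_j\alpha_j+\sum_i\beta_i$ subject to $\alpha(S)+\beta_i\ge\ln v_i(S)$ for all $i$ and $S$. Let $\theta=\eta/V=V/K$. We set $\alpha_j=\theta$ for fallback and pool items, and
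\[
\alpha_j=\ln\frac KV+(T+1)\theta\ \text{ for large items},\qquad\beta_i=\ln V-(T+1)\theta .
\]
All $\alpha_j$ are positive, so we only need to check bundles made of items that agent $i$ values. Each of its $T+1$ non-large items has value in $[\eta,V]$.

If $S$ consists of the large item and $r$ others, then
\[
\ln v_i(S)\le\ln(K+rV)\le\ln K+r\theta=\alpha(S)+\beta_i .
\]
If $S$ lacks the large item and $r$ of the others, then
\[
\ln v_i(S)\le\ln(V-r\eta)\le\ln V-r\theta=\alpha(S)+\beta_i .
\]
In both cases we have equality for $r=0$ and strict inequality for $r\ge1$. By complementary slackness, $y$ and $(\alpha,\beta)$ are optimum.

Every optimum solution must likewise use only the two tight bundles of each agent, and must use every item fully. In a block, let $p_i$ be the probability that agent $i$ takes its fallback bundle. The items $g$, $f$, $g'$ and the pool $P$ give $p_1+p_2=p_2+p_3=p_3+p_4=p_1+p_3=1$. So every $p_i$ is $1/2$.
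\end{proof}

Applying the lemma to a single block shows that no allocation gets more than $Z$ from a block, in any profile. In expectation over the profile, a fixed allocation gets much less.

\begin{lemma}\label{lem:block}
For every allocation and every block, $\sum_{i=1}^4\phi_i(S_i)\le Z-2\ln2+8\delta$.
\end{lemma}

\begin{proof}
Suppose some agent gets neither its large item nor its fallback. By Lemma~\ref{lem:standard}(b) it contributes at most $\ln V-2\ln2$. At most two of the other three agents hold a large item, so by Lemma~\ref{lem:standard}(a) they contribute at most $2\ln K+2\delta+\ln V$ together.

Otherwise the items $g,f,g',f'$ are matched to the four agents. There are two such matchings. In one, agents $1$ and $3$ get the fallbacks; in the other, agents $2$ and $4$ do. Either way these two agents share a pool, and the bound follows from Lemma~\ref{lem:standard}(a) and (c).
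\end{proof}

We may assume $q\le N$, as the theorem is trivial otherwise. Draw a profile by making each agent rare independently with probability $\delta$, and fix the random bits of the rounding. The rankings, the solutions from Lemma~\ref{lem:dual}, and the values of the bundles in the support of $y$ are the same in all profiles. So the rounding learns about the profile only by reading valuations.

Condition on everything it reads. This fixes its output, and the unread agents still have independent valuations with their original distributions. At least $N-q$ blocks contain no agent that was read.

If some bundle has value $0$, there is nothing to prove. Otherwise the two possible values of each $\ln v_i(S_i)$ differ by at most $\ln(V/\eta)$. By Lemma~\ref{lem:block} and Chebyshev's inequality, with probability $1-O_T(1/n)$ we have
\begin{equation}\label{eq:alg}
\sum_i\ln v_i(S_i)\le NZ-(N-q)(2\ln2-8\delta)+\delta N\le NZ-2(N-q)\ln2+9\delta N .
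\end{equation}

Next we bound $\opt$ from below. In a block of four typical agents, give $P\cup\{f'\}$, $\{g\}$, $\{g'\}$ and $P'$ to agents $1,2,3,4$ respectively. This earns $Z-\ln(V/T)\ge Z-2\delta$. In any other block, give agents $1$ and $3$ their fallbacks and half of $P$ each, and give the large items to agents $2$ and $4$. This earns at least $Z-2\ln2$. With probability $1-O_T(1/n)$, at most $5\delta N$ blocks contain a rare agent, and then
\begin{equation}\label{eq:opt}
n\ln\opt\ge NZ-2\delta N-10\delta N\ln2\ge NZ-9\delta N .
\end{equation}

When both \eqref{eq:alg} and \eqref{eq:opt} hold, the logarithm of the ratio between $\opt$ and the value of the output is at least $\frac{\ln2}2(1-4q/n)-5\delta$. Choose $T\ge5/\epsilon$. By averaging, there is a fixed profile for which this happens with probability $1-O_\epsilon(1/n)$ over the bits of the rounding. Theorem~\ref{thm:sqrt2} follows.

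\section{Hardness of $2^{1/4}-\epsilon$: Proof of Theorem~\ref{thm:hard}}

We reduce from a problem on graphs. A \emph{token graph} consists of a loopless multigraph $(X,F)$ without isolated vertices, a set $Q$ of tokens, and a set of \emph{admissible} vertices for each token. A set $B\subseteq X$ is a \emph{base} if the tokens can be matched bijectively to $B$, each to an admissible vertex. We require that a base exists, and that the degrees of the vertices in every base sum to exactly $|F|$. An edge is \emph{exposed} by $B$ if neither of its ends is in $B$.

\begin{lemma}\label{lem:tokens}
Assume the UGC. For every $\gamma\in(0,1/4)$, given a token graph with $|Q|\le\gamma|F|$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item Yes: some base exposes at most $\gamma|F|$ edges.
\item No: every base exposes at least $(1/4-\gamma)|F|$ edges.
\end{itemize}
\end{lemma}

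The proof is given in Section~\ref{sec:tokens}. Given a token graph, we create one standard agent for each end of each edge, so $n=2|F|$. We use $K=TV$ and $\eta=(3(K+V))^{-Tn}$, where $T$ is a large even constant. The instance is $(1/T)$-uncertain, and all values have $O(n)$ bits.

The two agents of an edge share a pool that nobody else values. For a vertex $x$ of degree $k$, we list the agents at $x$ as $x^1,\dots,x^k$ and create items $c_{x,1},\dots,c_{x,k}$. The fallback of $x^t$ is $c_{x,t}$. For $t\ge2$, the only large item of $x^t$ is $c_{x,t-1}$. The tokens are items too, and the large items of $x^1$ are the tokens for which $x$ is admissible. (If there are none, then $x^1$ has no large item; Lemma~\ref{lem:standard} still applies.)

In the Yes case, take the promised base $B$ and its matching. Every agent at a vertex of $B$ gets a large item, and every other agent gets its fallback. The pool of an exposed edge is split evenly. Any other pool goes to the agent of its edge that has no large item, if there is one. Exactly $|F|$ agents are at vertices of $B$, so
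\begin{equation}\label{eq:yes}
\sum_i\phi_i(S_i)\ge|F|\,(\ln K+\ln V-2\gamma\ln2).
\end{equation}

\begin{lemma}\label{lem:no}
In the No case, every allocation satisfies
\[
\sum_i\phi_i(S_i)\le|F|\,\Big(\ln K+\ln V+\delta+\gamma-(2\ln2-6\delta)\big(\tfrac14-\gamma\big)\Big).
\]
\end{lemma}

\begin{proof}
An agent can hold several large items only if they are tokens. So the terms $\ln s$ in Lemma~\ref{lem:standard}(a) sum to at most $|Q|\le\gamma|F|$.

Suppose some agent gets neither a large item nor its fallback. An agent with $s$ large items has value at most $\max\{s,1\}(K+V)$. Together with Lemma~\ref{lem:standard}(b), this bounds the sum by $n\ln(K+V)+|Q|+\delta\ln\eta$. That is at most $0$ by the choice of $\eta$, while the claimed bound is positive.

Now suppose every agent gets a large item or its fallback. Let $B_0$ be the set of vertices $x$ for which $x^1$ holds one of its large items. If $x\notin B_0$, then $x^1$ holds $c_{x,1}$. Then $x^2$ lacks its large item and must hold $c_{x,2}$, and so on. By induction, no agent at $x$ holds a large item.

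The vertices of $B_0$ are matched to distinct tokens, so $B_0$ is independent in a transversal matroid of rank $|Q|$. Extend it to a base $B$. Each of the $|F|$ agents at vertices of $B$ contributes at most $\ln K+\delta$, apart from the terms $\ln s$. Each of the other $|F|$ agents has no large item and contributes at most $\ln V$. By Lemma~\ref{lem:standard}(c), every exposed edge lowers this total by at least $2\ln2-6\delta$, and there are at least $(1/4-\gamma)|F|$ exposed edges.
\end{proof}

After division by $n=2|F|$, the bounds in \eqref{eq:yes} and Lemma~\ref{lem:no} differ by $\frac14\ln2-O(\delta+\gamma)$. Taking $T$ large and $\gamma$ small proves Theorem~\ref{thm:hard}.

\section{Hardness for Token Graphs: Proof of Lemma~\ref{lem:tokens}}\label{sec:tokens}

A unique game consists of a loopless multigraph $(U,E)$ without isolated vertices, and a permutation $\pi_e$ of $[R]$ for each edge $e=(u,u')$. A labeling $\ell:U\to[R]$ satisfies $e$ if $\ell(u')=\pi_e(\ell(u))$. The UGC \cite{Kho02,KR08} states that for every $\zeta>0$ there is an $R$ for which the following is NP-hard: distinguish games in which some labeling satisfies at least a $1-\zeta$ fraction of the edges from games in which every labeling satisfies at most a $\zeta$ fraction.

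We choose constants in the following order. Let $h\ge2/\gamma$ be an integer, and let $\rho=1-2/h$. Let $d\ge1$ be an integer with $\rho^d\le\gamma$. Let $D$ be an integer with
\begin{equation}\label{eq:D}
\big(32\cdot9^d\,d^2/D\big)^{1/4}\le\gamma^2 .
\end{equation}
Put $\tau=1/D$, $\tau'=\gamma^2\tau/d$ and $\zeta=\gamma(\tau'/d)^2$. Finally, take $R$ from the UGC.

The vertex set is $X=U\times\{\pm1\}^R\times[2D^R]$. We call $(u,x,j)$ a \emph{copy} of the point $x$ at $u$.

For each $e=(u,u')\in E$, each $x\in\{\pm1\}^R$ and each $z\in[h]^R$, define $x'$ by $x'_{\pi_e(r)}=x_r$ if $z_r=1$, and $x'_{\pi_e(r)}=-x_r$ otherwise. We add an edge between every copy of $x$ at $u$ and every copy of $x'$ at $u'$.

For each $u\in U$, each $x\in\{\pm1\}^R$ and each coloring $c:[R]\to[D]$, we create a token $(u,x,c)$. Let $x^{c,t}$ be the point obtained from $x$ by flipping all coordinates of color $t$. The admissible vertices of the token are the copies at $u$ of the points $x,x^{c,1},\dots,x^{c,D}$.

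All vertices at the same $u$ have equal degree, and there are half as many tokens at $u$ as vertices. So the degrees in every base sum to $|F|$. Also $|Q|=|U|\,2^RD^R$ and $|F|=4|E|\,2^Rh^RD^{2R}$, which gives $|Q|\le|F|/h\le\gamma|F|$.

For any labeling $\ell$, the set $B_\ell=\{(u,x,j):x_{\ell(u)}=1\}$ is a base. Indeed, send the token $(u,x,c)$ to the point $x$ if $x_{\ell(u)}=1$, and to $x^{c,c(\ell(u))}$ otherwise. Each point whose coordinate $\ell(u)$ equals $1$ receives exactly two tokens for every coloring $c$, so it receives one token per copy.

If $\ell$ satisfies $e=(u,u')$, then an edge created for $e$ can be exposed by $B_\ell$ only when $z_{\ell(u)}=1$. So if $\ell$ satisfies a $1-\zeta$ fraction of $E$, then $B_\ell$ exposes at most a $\zeta+1/h\le\gamma$ fraction of $F$. This is the Yes case.

For the No case, fix any base $B$. Define $g_u:\{\pm1\}^R\to[-1,1]$ so that $(1+g_u(x))/2$ is the fraction of the copies of $x$ at $u$ that are outside $B$. Then $\E g_u=0$. Write $g_u=\sum_S\hat g_u(S)\chi_S$ for the Fourier expansion, and let
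\[
\Inf_r(u)=\sum_{S\ni r,\ |S|\le d}\hat g_u(S)^2,\qquad
J_u=\{r:\Inf_r(u)\ge\tau\},\qquad
J'_u=\{r:\Inf_r(u)\ge\tau'\}.
\]
Since $\sum_r\Inf_r(u)\le d$, we have $|J_u|\le d/\tau$ and $|J'_u|\le d/\tau'$. Also $J_u\subseteq J'_u$.

A token can move only a short distance in the cube. The next lemma uses this to show that $g_u$ has almost no low-degree weight away from its influential coordinates.

\begin{lemma}\label{lem:lowdegree}
For every $u\in U$, we have $\sum_{|S|\le d,\ S\cap J_u=\emptyset}\hat g_u(S)^2\le\gamma^2$.
\end{lemma}

\begin{proof}
Let $\psi=\sum_{|S|\le d,\ S\cap J_u=\emptyset}\hat g_u(S)\chi_S$. The quantity to be bounded is $\E[\psi^2]=\E[g_u\psi]$.

Let $\mu(x,c)$ be the point to whose copy the token $(u,x,c)$ is matched. A point $a$ receives exactly $D^R(1-g_u(a))$ tokens. Hence, for uniformly random $x$ and $c$,
\[
\E\big[\psi(\mu(x,c))\big]=\E[(1-g_u)\psi]=\E[\psi]-\E[\psi^2].
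\]
Put $\Delta_t(x,c)=\psi(x)-\psi(x^{c,t})$. As $\mu(x,c)$ is either $x$ or some $x^{c,t}$, we get
\begin{equation}\label{eq:max}
\E[\psi^2]=\E\big[\psi(x)-\psi(\mu(x,c))\big]\le\E\max_t|\Delta_t|\le\Big(\sum_{t=1}^D\E[\Delta_t^4]\Big)^{1/4}.
\end{equation}

Let $I_r=\sum_{S\ni r}\hat\psi(S)^2$. Then $I_r\le\tau$ for every $r$, and $\sum_rI_r\le d$. Fix $c$ and $t$, and let $C=c^{-1}(t)$. We have $\Delta_t=2\sum_{|S\cap C|\text{ odd}}\hat\psi(S)\chi_S$. This is a polynomial in $x$ of degree at most $d$, and $\E_x[\Delta_t^2]\le4\sum_{r\in C}I_r$.

Bonami's lemma \cite[Chapter 9]{OD14} states that $\E[P^4]\le9^d\,(\E[P^2])^2$ for every polynomial $P$ of degree at most $d$ on the uniform cube. Each coordinate lies in $C$ independently with probability $1/D$. Therefore
\[
\E[\Delta_t^4]\le16\cdot9^d\cdot\E_c\Big[\Big(\sum_{r\in C}I_r\Big)^2\Big]
\le16\cdot9^d\Big(\frac{d^2}{D^2}+\frac{d\tau}D\Big)\le\frac{32\cdot9^d\,d^2}{D^2}.
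\]
Substituting this into \eqref{eq:max} and using \eqref{eq:D} proves the lemma.
\end{proof}

Call an edge $e=(u,u')\in E$ \emph{bad} if $\pi_e(J_u)\cap J'_{u'}\ne\emptyset$. Label each $u$ independently with a uniformly random element of $J'_u$, or arbitrarily if this set is empty. This satisfies every bad edge with probability at least $(\tau'/d)^2$. No labeling satisfies more than a $\zeta$ fraction of $E$, so at most a $\gamma$ fraction of the edges are bad.

Now let $e=(u,u')$ be an edge that is not bad. For uniformly random $x$ and $z$ we have $\E[x_r\,x'_{\pi_e(r)}]=-\rho$, independently over the coordinates. So among the edges created for $e$, the exposed fraction is
\[
\frac14\E\big[(1+g_u(x))(1+g_{u'}(x'))\big]
=\frac14\Big(1+\sum_S(-\rho)^{|S|}\,\hat g_u(S)\,\hat g_{u'}(\pi_e(S))\Big).
\]
We split the last sum into three parts and apply the Cauchy--Schwarz inequality to each, using $\E[g_u^2]\le1$ and $\E[g_{u'}^2]\le1$.
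\begin{itemize}
\item The sets with $|S|>d$ contribute at most $\rho^d\le\gamma$ in absolute value.
\item The sets with $|S|\le d$ and $S\cap J_u=\emptyset$ contribute at most $\gamma$, by Lemma~\ref{lem:lowdegree}.
\item For the remaining sets, the sum of $\hat g_{u'}(\pi_e(S))^2$ is at most $\sum_{r\in J_u}\Inf_{\pi_e(r)}(u')\le(d/\tau)\tau'=\gamma^2$. So they also contribute at most $\gamma$.
\end{itemize}
Thus the exposed fraction for $e$ is at least $(1-3\gamma)/4$. Every $e\in E$ creates the same number of edges, so $B$ exposes at least a $(1-\gamma)(1-3\gamma)/4\ge1/4-\gamma$ fraction of $F$. This is the No case, and Lemma~\ref{lem:tokens} is proved.

\end{document}
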